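# Optimal Scale Structures for Black-Box Variational Inference on General Factor Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box variational inference (BBVI) with a sparse scale matrix is cheap when the *effective dimensionality* $d^*$ of the sparsity pattern is small. For two-level hierarchical models, a pattern with constant $d^*$ is known. We ask how small $d^*$ can be on an arbitrary factor graph if the family must recover all but a fraction $\epsilon$ of the evidence lower bound that mean-field loses to full-rank. We consider strongly log-concave targets with condition number $\kappa$. For triangular scale matrices, the answer lies between two *weak coloring numbers* of the graph, whose radii agree asymptotically as $\epsilon\to0$. Rectangular scale matrices can reduce the dependence on these numbers to a square root, and no further. Hence $d^*$ can be kept independent of the model size at every accuracy exactly on graph classes of bounded expansion. For long Markov chains, the optimum is $\Theta(\log\kappa+\log\log(1/\epsilon))$, exponentially less than banded scale matrices require.

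## 1 Introduction

Black-box variational inference (BBVI; Ranganath et al., 2014; Titsias & Lázaro-Gredilla, 2014) commonly fits a location-scale distribution $z=m+Cu$ by stochastic gradient descent. The shape of $C$ governs both cost and accuracy. A dense $C$ gives iteration bounds that grow linearly with the dimension (Domke et al., 2023; Kim et al., 2023). A diagonal $C$ gives logarithmic growth (Kim et al., 2025) but represents no correlations.

Ko et al. (2024) identified a quantity that controls the cases in between. Their effective dimensionality $d^*$ is the largest number of noise coordinates that enter a single likelihood term. They showed that a bordered block-diagonal $C$ keeps $d^*$ constant on two-level hierarchical models. They also showed that parameterizing conditional distributions in place of $C$ can destroy convexity.

This analysis assigns a cost to each structure, but does not say which structure a model needs. The cheapest one is always mean-field. The bordered block-diagonal structure already loses its justification on a state-space model, whose local variables interact. This raises the following question.

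> *Given a factor graph, what is the smallest effective dimensionality of a structure that is nearly as accurate as full-rank? On which graphs is it independent of the model size?*

We answer it in terms of the weak coloring numbers $\mathrm{wcol}_r(G)$ of Kierstead & Yang (2003).

1. **Triangular Structures:** Theorem 1 bounds the worst-case accuracy of every triangular structure from both sides, through a single integer that we call its reach. The optimal $d^*$ is then pinned between two weak coloring numbers (Corollary 1). Neither the target nor the base distribution needs to be Gaussian.
2. **General Structures:** Theorem 2 shows that, even with arbitrarily many noise coordinates, an accurate structure has $d^*=\Omega(\sqrt{\mathrm{wcol}_r(G)})$ for fixed $\kappa$ and $r$. Theorem 3 shows that the square root is attained up to a logarithmic factor. Overparameterizing the scale matrix can therefore *lower* the effective dimensionality polynomially.
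3. **Classification:** Corollary 2 characterizes the graph classes on which $d^*$ is bounded or subpolynomial. Corollary 3 determines the optimum for chains up to a universal constant.

## 2 Preliminaries

**Notation.** We write $[d]=\{1,\dots,d\}$. For a matrix $A$, the operator, Frobenius and nuclear norms are $\|A\|$, $\|A\|_F$ and $\|A\|_*$, and $|A|$ is the entrywise absolute value. The length of a path is its number of edges. Throughout, $\kappa>1$ and
$$\rho\triangleq\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

### 2.1 Variational Inference

For a posterior $\pi\propto e^{-\ell}$ on $\mathbb R^d$, BBVI minimizes the negative evidence lower bound (ELBO)
$$F(q)=\mathbb E_{z\sim q}\,\ell(z)-\mathbb H(q),$$
where $\mathbb H$ is the differential entropy.

**Factor Graph.** Fix *scopes* $I_1,\dots,I_N\subseteq[d]$ that cover $[d]$. The *interaction graph* $G$ joins two coordinates when they share a scope. A symmetric matrix is *$G$-sparse* if its off-diagonal nonzeros lie on edges of $G$.

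**Assumption 1 (Target).** We have $\ell(z)=\sum_{n=1}^N\ell_n(z_{I_n})$ with each $\ell_n$ twice continuously differentiable. For some $\mu>0$, $\mu I\preceq\nabla^2\ell\preceq\kappa\mu I$ everywhere.

Such an $\ell$ has a $G$-sparse Hessian. Conversely, every Gaussian with a $G$-sparse precision matrix of condition number at most $\kappa$ satisfies Assumption 1.

### 2.2 Variational Family

**Definition 1 (Structure).** A *structure* $S$ consists of sets $S_1,\dots,S_d\subseteq[d']$, where $d'$ is arbitrary. A matrix $C\in\mathbb R^{d\times d'}$ *conforms* to $S$ if $C_{ij}=0$ whenever $j\notin S_i$. The associated family consists of the laws of $m+Cu$, with $m\in\mathbb R^d$ and $C$ conforming and of rank $d$.

A *triangular* structure has $d'=d$ and comes with a linear order $\prec$ on $[d]$ such that $i\in S_i\subseteq\{j:j\preceq i\}$. In this case we require $C_{ii}>0$.

We write $T_j=\{i:j\in S_i\}$ for the support allowed in column $j$, and $S_A=\bigcup_{i\in A}S_i$.

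**Assumption 2 (Base Distribution).** The coordinates of $u$ are i.i.d. with mean $0$, variance $1$ and finite differential entropy.

Whenever non-triangular structures are allowed, we take $u$ to be Gaussian.

### 2.3 Cost and Accuracy of a Structure

**Cost.** The *width* and the *effective dimensionality* of $S$ are
$$s(S)\triangleq\max_i|S_i|\qquad\text{and}\qquad d^*(S)\triangleq\max_n|S_{I_n}|\ \ge\ s(S).$$
Suppose that each $\ell_n$ is $L_n$-smooth with a stationary point $\bar z_n$, and that the base has zero third moment and fourth moment $k_\varphi$. Ko et al. (2024, §3.2) bound the variance of the $M$-sample reparameterization gradient by
$$\frac NM\,(d^*+k_\varphi)\sum_{n=1}^N L_n^2\left(\|m_n-\bar z_n\|_2^2+\|C_n\|_F^2\right),$$
where $m_n,C_n$ are the rows of $m,C$ in $I_n$. For triangular structures, the factor $d^*+k_\varphi$ carries over to their iteration complexity.

**Remark 1.** Some dependence on the width is unavoidable. For $\ell(z)=\|z\|_2^2/2$, shifting $m_i$ by $t$ changes the one-sample gradient by a vector with mean squared norm exactly $(1+|S_i|)t^2$. All our lower bounds on $d^*$ also hold for $s$.

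**Accuracy.** Let $F_S$, $F_{\rm mf}$ and $F_{\rm fr}$ be the infima of $F$ over the family of $S$, the mean-field family and the full-rank family. For triangular $S$, the full-rank family uses the same order. For a Gaussian base the order is immaterial.

**Definition 2 (Residual Gap).** The *residual gap* $\mathcal E(S)$ is the least $\epsilon\in[0,\infty]$ such that
$$F_S-F_{\rm fr}\le\epsilon\,(F_{\rm mf}-F_{\rm fr})$$
for every target satisfying Assumption 1. We call $S$ *lossless* if $\mathcal E(S)=0$.

The structure may depend on the factor graph, $\kappa$ and $\epsilon$, but not on the functions $\ell_n$, as is natural for a black-box method. We write $D(\epsilon)$ for the least $d^*(S)$ subject to $\mathcal E(S)\le\epsilon$, and $D_\triangle(\epsilon)$ for the same minimum over triangular structures.

### 2.4 Weak Coloring Numbers

**Definition 3 (Kierstead & Yang, 2003).** Given an order $\prec$, let $W_r(i)$ be the set of vertices $j$ that are joined to $i$ by a path of length at most $r$ on which $j$ is the $\prec$-smallest vertex. In particular, $i\in W_r(i)$. The *weak $r$-coloring number* is
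$$\mathrm{wcol}_r(G)\triangleq\min_\prec\max_i|W_r(i)|.$$

We use three known characterizations, which the reader may take as definitions.

- The *treedepth* is $\mathrm{td}(G)=\mathrm{wcol}_\infty(G)$ (Nešetřil & Ossona de Mendez, 2012, Lemma 6.5).
- A graph class has *bounded expansion* if and only if, for each finite $r$, $\mathrm{wcol}_r$ is bounded on it (Zhu, 2009). Examples are planar graphs and graphs of bounded degree or bounded treewidth.
- A class closed under subgraphs is *nowhere dense* if and only if, for each finite $r$, its $d$-vertex members satisfy $\mathrm{wcol}_r(G)=d^{o(1)}$ (Nešetřil & Ossona de Mendez, 2011).

## 3 Theoretical Analysis

### 3.1 Accuracy of Triangular Structures

The *reach* of a triangular structure is the largest $r\in\{0,1,\dots,\infty\}$ such that $W_r(i)\subseteq S_i$ for all $i$. It determines the residual gap up to factors that do not involve $G$ or $d$.

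**Theorem 1.** *Let Assumption 2 hold, and let $S$ be a triangular structure of reach $r$. Then*
$$\frac{\rho^{2r}}{r+\sqrt\kappa}\ \le\ \mathcal E(S)\ \le\ 4\kappa\rho^{2r},$$
*where both sides are $0$ for $r=\infty$. Moreover, $F_S-F_{\rm fr}\le2\kappa\rho^{2r}d$ for every target satisfying Assumption 1.*

*Proof.* See Appendix A.2.

**Optimal Effective Dimensionality.** For $\epsilon>0$, let $r_-$ and $r_+$ be the least integers $r\ge0$ for which, respectively, the lower and the upper bound in Theorem 1 is at most $\epsilon$.

**Corollary 1.** *For every factor graph and every $\epsilon>0$,*
$$\mathrm{wcol}_{r_-}(G)\ \le\ D_\triangle(\epsilon)\ \le\ \mathrm{wcol}_{r_++1}(G),\qquad\text{and}\qquad D_\triangle(0)=\mathrm{td}(G).$$
*The upper bound is achieved by $S_i=W_{r_+}(i)$ in a suitable order.*

*Proof.* See Appendix A.2.

**Remark 2 (The radii).** We have $r_+\le\lceil\frac{\sqrt\kappa}4\log(4\kappa/\epsilon)\rceil$ for $\epsilon\le1$. As $\epsilon\to0$, both $r_-$ and $r_+$ equal $(1+o(1))\log(1/\epsilon)/(2\log(1/\rho))$.

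**Remark 3 (Why not graph distance?).** Decay of correlations suggests keeping every entry within graph distance $r$. Such a structure can be dense as soon as $G$ has one vertex of high degree. Weak reachability disregards paths through variables generated before $z_j$, because column $j$ describes the target conditionally on those variables.

**Remark 4 (Global variables).** Posterior contraction can make $\kappa$ grow with $N$. Two facts mitigate this. First, ELBO gaps are invariant under rescaling coordinates, so the upper bounds hold with the condition number after the best diagonal rescaling. Second, suppose a set $Z$ of variables comes first in the order and receives full lower-triangular columns. Then the bound $2\kappa\rho^{2r}d$ holds with $\kappa$ and $\rho$ computed from the Hessian block outside $Z$ (Appendix A.2).

### 3.2 Fundamental Limits of General Structures

The lower bound in Theorem 1 uses the fact that, for triangular $C$ and Gaussian targets, the objective separates over columns. This fails for other scale matrices, such as symmetric square roots or diagonal-plus-low-rank factors. Nevertheless, any accurate sparse structure forces a good order to exist. Let
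$$\epsilon_r\triangleq\frac{\rho^{2r}}{128\,(r+\sqrt\kappa)}.$$

**Theorem 2.** *Let the base be Gaussian and $r\ge1$ an integer. Let $S$ be any structure with width $s$ and $\mathcal E(S)\le\epsilon_r$.*

*(a) We have $\mathrm{wcol}_r(G)\le1+8(r+1)\rho^{-r}s^2$.*

*(b) If $G$ contains a path on $2^t\le r+1$ vertices, then $s\ge t/8$.*

*Proof.* See Appendix A.3.

**Tightness of the Square.** The exponent $2$ in part (a) cannot be lowered. Let $G_{n,k}$ be the complete graph on $n$ *hubs* with every edge replaced by a path with $k$ interior vertices. Take its edges as the scopes.

**Theorem 3.** *Let the base be Gaussian. For every $\kappa>1$ there is a $k$ such that, for each fixed $\epsilon\in(0,\epsilon_{k+1}]$, the graphs $G_{n,k}$ satisfy*
$$D_\triangle(\epsilon)\ge\frac{n+1}2\qquad\text{and}\qquad\Omega(\sqrt n)\le D(\epsilon)\le O(\sqrt{n\log n}).$$
*The hidden constants depend only on $\kappa$ and $\epsilon$.*

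*Proof.* See Appendix A.4.

**Remark 5 (Where does the saving come from?).** On $G_{n,k}$, a well-conditioned target can correlate each hub substantially with only a few others, but these can be any few. A triangular structure must reserve an entry for every pair. A general structure can share a pool of columns among all pairs and assign them to the pairs that the target actually uses.

### 3.3 Scalable Classes of Factor Graphs

**Corollary 2.** *Fix $\kappa>1$ and a class $\mathcal G$ of interaction graphs that is closed under subgraphs. For a Gaussian base:*

1. *$D(0)$ is bounded on $\mathcal G$ if and only if $\mathcal G$ has bounded treedepth.*
2. *$D(\epsilon)$ is bounded on $\mathcal G$ for every $\epsilon>0$ if and only if $\mathcal G$ has bounded expansion.*
3. *$D(\epsilon)=d^{o(1)}$ on $\mathcal G$ for every $\epsilon>0$ if and only if $\mathcal G$ is nowhere dense.*

*The same statements hold for $D_\triangle$ under any base satisfying Assumption 2.*

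*Proof.* See Appendix A.5.

**Remark 6.** Every positive case is achieved by triangular structures, for which the negative ELBO is strongly convex. Having few edges is not sufficient: $G_{n,k}$ has average degree below $4$ and requires polynomial $d^*$.

## 4 Examples

### 4.1 Hierarchical and Spatial Models

In the two-level model of Ko et al. (2024), each scope contains $d_z$ global variables and its own $d_y$ local variables. With the global variables first, $W_\infty$ is exactly their bordered block-diagonal structure. Each scope is a clique, so the treedepth is $d_z+d_y$. Their structure is therefore lossless for every base distribution, and optimal among lossless triangular structures.

For other models, Corollary 1 turns known bounds on $\mathrm{wcol}_r$ into structures. In the table, $r=r_++1$. None of the bounds depends on $N$ or on the maximum degree.

| Interaction graph | Upper bound on $D_\triangle(\epsilon)$ | Source of the bound on $\mathrm{wcol}_r$ |
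|---|---|---|
| Path | $\lceil\log_2r\rceil+2$ | Joret & Micek (2022) |
| Treewidth at most $w$ | $\binom{r+w}{w}$ | Grohe et al. (2018) |
| Planar | $\binom{r+2}2(2r+1)$ | van den Heuvel et al. (2017) |

### 4.2 State-Space Models

**Corollary 3.** *Let $G$ be a path on $d\ge2$ vertices, let the base be Gaussian, and let $\kappa\ge2$ and $0<\epsilon\le1/\kappa$. Put $\xi=\min\{d,\sqrt\kappa\log(1/\epsilon)\}$. Then both $D(\epsilon)$ and $D_\triangle(\epsilon)$ are $\Theta(1+\log\xi)$. A structure that is triangular in the time order and has $\mathcal E(S)\le\epsilon$ needs $d^*=\Omega(\xi)$. All constants are universal.*

*Proof.* See Appendix A.5.

The order that achieves this generates every $r$th state first and then bisects the gaps recursively, as in cyclic reduction. For $\kappa=10^4$ and $\epsilon=10^{-6}$, we get $r_+=611$, so $d^*\le12$ suffices for a chain of any length. On a long chain, a banded structure with the same guarantee needs $d^*>200$.

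For $d_y$-dimensional states and $d_z$ global variables, place the global variables first and order the states blockwise in the same way. This gives reach at least $r$ with
$$d^*\le d_z+d_y\left(\lceil\log_2(r+1)\rceil+2\right).$$
On such a model, the bordered block-diagonal structure has reach $0$.

## 5 Discussions

**Conclusions.** The effective dimensionality that a factor graph requires is governed by its weak coloring numbers. Dropping triangularity can save a square root, but it does not enlarge the collection of scalable graph classes.

**Related Works.** Agrawal & Domke (2021) showed that branched families lose nothing on two-level hierarchical models. Opper & Archambeau (2009) observed that the optimal Gaussian precision is an expected Hessian, which we use in Lemma 7. Bhatia et al. (2022) studied accuracy against cost for low-rank families. Sheng et al. (2025) bounded the error of nonparametric star-structured families. These works fix the type of structure, whereas we optimize over all structures.

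For Gaussian targets, triangular structures correspond to factorized sparse approximate inverses. Their optimal entries are known (Kolotilina & Yeremin, 1993; Schäfer et al., 2021; Nag & Katzfuss, 2026), and Lemma 2 restates this formula. The pattern of an exact inverse factor is given by the elimination tree (Gilbert, 1994; Bridson & Tang, 1999), so the Gaussian case of $D_\triangle(0)=\mathrm{td}(G)$ is essentially classical. Decay with distance and patterns based on distance are also classical (Demko et al., 1984; Benzi & Tůma, 2000; Chow, 2000). The polynomial approximation in our upper bound follows Demko et al.

The proof of Theorem 2(b) adapts the multiscale counting of Pippenger (1982). Theorem 3 uses a random depth-two network in the manner of Pippenger & Yao (1982), and the factor-width-two decomposition of Boman et al. (2005). We know of no earlier work that relates variational accuracy to weak coloring numbers, or that proves Theorem 2(a), Theorem 3 or Corollary 2.

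**Limitations of the Current Theory.** Our lower bounds concern sparse scale matrices whose pattern is fixed before the target is seen. They do not apply to patterns adapted to the target or to sparse precision factors (Tan & Nott, 2018), and they are not oracle lower bounds for inference. The factor $(r+1)\rho^{-r}$ makes Theorem 2(a) a statement about model size, and it says little about the dependence on $\epsilon$. Theorem 3 concerns representation only, since the negative ELBO need not be convex in a rectangular $C$. We have not run experiments.

## Appendix A. Proofs

### A.1 Definitions and Auxiliary Lemmas

Write $\mathrm{KL}(\Sigma'\,\|\,\Sigma)$ for the Kullback–Leibler divergence between centered Gaussians. It equals $\frac12\sum_i\psi(x_i)$, where the $x_i$ are the eigenvalues of $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$ and $\psi(x)=x-1-\log x$. Since $\psi(x)=\int_1^x\frac{t-1}t\,dt$,
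$$\frac{(x-1)^2}{2\max(1,x)}\le\psi(x)\le\frac{(x-1)^2}{2\min(1,x)}.\tag{1}$$

Fix an order. Let $\lambda=(m,C)$, where $C$ is lower triangular with positive diagonal and columns $c_j$. Up to a constant, $F=f+h$ with
$$f(\lambda)=\mathbb E\,\ell(m+Cu),\qquad h(\lambda)=-\sum_j\log C_{jj}.$$
The Bregman divergence of a function $\phi$ is $\mathrm D_\phi(\lambda,\lambda')=\phi(\lambda)-\phi(\lambda')-\langle\nabla\phi(\lambda'),\lambda-\lambda'\rangle$.

**Lemma 1 (Regularity; cf. Domke, 2020).** *Under Assumptions 1 and 2,*
$$\tfrac\mu2\|\lambda-\lambda'\|_2^2\le\mathrm D_f(\lambda,\lambda')\le\tfrac{\kappa\mu}2\|\lambda-\lambda'\|_2^2.$$
*The function $F$ has a unique minimizer $\lambda^*=(m^*,C^*)$, and $F(\lambda)-F_{\rm fr}=\mathrm D_f(\lambda,\lambda^*)+\mathrm D_h(\lambda,\lambda^*)$.*

*Proof.* Let $z=m+Cu$ and $z'=m'+C'u$. Then $\mathrm D_f(\lambda,\lambda')=\mathbb E\,\mathrm D_\ell(z,z')$ and $\mathbb E\|z-z'\|_2^2=\|\lambda-\lambda'\|_2^2$, which gives the bounds. Thus $F$ is strongly convex, and it diverges at the boundary of its open domain. It therefore has a unique minimizer, where its gradient vanishes. ∎

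**Lemma 2 (Gaussian Targets).** *Let $\ell(z)=\frac12z^\top Kz$ with $K\succ0$, and let $S$ be triangular. Up to a constant independent of $S$,*
$$F_S=-\frac12\sum_j\log\mathrm{Var}_\pi\!\left(z_j\mid z_{[d]\setminus T_j}\right).$$
*In particular, $F_{\rm mf}-F_{\rm fr}=\frac12\log\big(\prod_jK_{jj}/\det K\big)$.*

*Proof.* Up to a constant,
$$F=\tfrac12m^\top Km+\sum_j\left(\tfrac12c_j^\top Kc_j-\log C_{jj}\right).$$
The conditional variance in the statement is $v_j=[(K_{T_jT_j})^{-1}]_{jj}$. For fixed $C_{jj}$, the minimum of $c_j^\top Kc_j$ over vectors supported on $T_j$ is $C_{jj}^2/v_j$. Minimizing over $C_{jj}$ gives $\frac12-\frac12\log v_j$. For mean-field, $v_j=1/K_{jj}$. For full-rank, $\prod_jv_j=1/\det K$. ∎

**Lemma 3 (Autoregressive Paths).** *Take vertex-disjoint paths in $G$. On each, place a centered Gaussian with covariance $\alpha^{|a-b|}$ between positions $a$ and $b$, where $\alpha\in(0,\rho]$ may depend on the path. Make different paths independent, and make all other coordinates independent standard Gaussians. This target satisfies Assumption 1. A path of length $p\ge1$ contributes at most $\frac12\rho^2(p-1+\sqrt\kappa)$ to $F_{\rm mf}-F_{\rm fr}$.*

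*Proof.* The precision matrix on a path is tridiagonal. Its diagonal is $(1,1+\alpha^2,\dots,1+\alpha^2,1)/(1-\alpha^2)$, its off-diagonal entries are $-\alpha/(1-\alpha^2)$, and its determinant is $(1-\alpha^2)^{-p}$. By Gershgorin's theorem, its spectrum lies in
$$\left[\tfrac{1-\alpha}{1+\alpha},\tfrac{1+\alpha}{1-\alpha}\right]\subseteq[\kappa^{-1/2},\kappa^{1/2}].$$
By Lemma 2, its contribution is $\frac12[(p-1)\log(1+\alpha^2)-\log(1-\alpha^2)]$. Finally, $\log(1+\alpha^2)\le\rho^2$ and $-\log(1-\alpha^2)\le\rho^2/(1-\rho^2)\le\rho^2\sqrt\kappa$. ∎

### A.2 Accuracy of Triangular Structures

#### A.2.1 Key Lemma

**Lemma 4.** *Let Assumptions 1 and 2 hold, and let $z=m+Cu$. For each $j$ there is a $G$-sparse matrix $H^{(j)}$ with $\mu I\preceq H^{(j)}\preceq\kappa\mu I$ and*
$$\mathbb E[\nabla\ell(z)\,u_j]=H^{(j)}c_j.$$

*Proof.* Obtain $z'$ from $z$ by replacing $u_j$ with an independent copy $u_j'$. Then $z-z'=(u_j-u_j')c_j$. By independence, $\mathbb E[\nabla\ell(z)u_j']=\mathbb E[\nabla\ell(z')u_j]=0$. Hence
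$$\mathbb E[\nabla\ell(z)u_j]=\tfrac12\,\mathbb E\big[(\nabla\ell(z)-\nabla\ell(z'))(u_j-u_j')\big]=H^{(j)}c_j,$$
where
$$H^{(j)}=\mathbb E\Big[\tfrac12(u_j-u_j')^2\int_0^1\nabla^2\ell\big(z'+t(z-z')\big)\,dt\Big].$$
Since $\mathbb E\,\frac12(u_j-u_j')^2=1$, this matrix is an average of Hessians of $\ell$. ∎

#### A.2.2 Proof of Theorem 1

**Upper Bound.** Let $r$ be finite. The case $r=\infty$ follows by letting $r\to\infty$ in the same argument.

Fix $j$ and apply Lemma 4 at $\lambda^*$. Put $U=\{i:i\succ j\}$, $x_j=(c_j^*)_U$ and $A=H^{(j)}_{UU}$. The function $h$ does not depend on off-diagonal entries, so stationarity gives $(H^{(j)}c_j^*)_U=0$. That is,
$$Ax_j=-C^*_{jj}H^{(j)}_{Uj}.$$
The right side is supported on the neighbors of $j$ in $U$.

The rescaled Chebyshev polynomial $P$ of degree $r$ satisfies $P(0)=1$ and $|P|\le2\rho^r$ on $[\mu,\kappa\mu]$. Write $1-P(t)=tQ(t)$, where $\deg Q\le r-1$, and $Q=0$ if $r=0$. Define
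$$\tilde x_j=Q(A)\,Ax_j=x_j-P(A)x_j.$$
Then $\|\tilde x_j-x_j\|_2\le2\rho^r\|x_j\|_2$. Each multiplication by $A$ extends a support by at most one edge inside $U$. So $(\tilde x_j)_i\ne0$ implies that a path of length at most $r$ joins $j$ to $i$, with all its other vertices in $U$. This means $j\in W_r(i)\subseteq S_i$.

Replace every $x_j$ in $C^*$ by $\tilde x_j$. The resulting matrix conforms to $S$ and has the same diagonal, so $\mathrm D_h=0$. Lemma 1 gives
$$F_S-F_{\rm fr}\le\frac{\kappa\mu}2\cdot4\rho^{2r}\sum_j\|x_j\|_2^2.\tag{2}$$
Every diagonal matrix has squared distance at least $\sum_j\|x_j\|_2^2$ from $C^*$. Lemma 1 therefore also gives $F_{\rm mf}-F_{\rm fr}\ge\frac\mu2\sum_j\|x_j\|_2^2$. Hence $\mathcal E(S)\le4\kappa\rho^{2r}$.

Stationarity in $C_{jj}$ gives $(H^{(j)}c_j^*)_j=1/C_{jj}^*$. Thus $\mu\|x_j\|_2^2\le c_j^{*\top}H^{(j)}c_j^*=1$, and the right side of (2) is at most $2\kappa\rho^{2r}d$.

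For Remark 4, leave the columns in $Z$ unchanged. All other columns, and their perturbations, vanish on the rows in $Z$. The derivation of (2) and the preceding paragraph then use only the Hessian block outside $Z$.

**Lower Bound.** If $r$ is finite, there are $i$ and $j\in W_{r+1}(i)\setminus S_i$. Since $j\notin W_r(i)$, a witnessing path has length exactly $r+1$. Apply Lemma 3 to this path with $\alpha=\rho$. Then
$$F_{\rm mf}-F_{\rm fr}\le\tfrac12\rho^2(r+\sqrt\kappa).$$

Compare column $j$ in Lemma 2 for the two families. In the full-rank family, the conditioning set avoids the path, so the conditional variance is $1$. In $S$, the conditioning set contains $i$, so the conditional variance is at most $\mathrm{Var}_\pi(z_j\mid z_i)=1-\rho^{2r+2}$. Every other column contributes a nonnegative amount to $F_S-F_{\rm fr}$. Therefore $F_S-F_{\rm fr}\ge\frac12\rho^{2r+2}$, and dividing proves the claim. ∎

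#### A.2.3 Proof of Corollary 1

By Theorem 1, $\mathcal E(S)\le\epsilon$ forces reach at least $r_-$. Hence $d^*\ge s\ge\mathrm{wcol}_{r_-}(G)$. Likewise, a lossless structure has infinite reach, so $s\ge\mathrm{td}(G)$.

Conversely, take $S_i=W_r(i)$ in an order attaining $\mathrm{wcol}_{r+1}(G)$. Let $i$ be the largest vertex of a scope $I_n$, and let $j\in W_r(i')$ for some $i'\in I_n$. Either $i=i'$, or $ii'$ is an edge and $i\succ i'\succeq j$. In both cases $j\in W_{r+1}(i)$. So $S_{I_n}\subseteq W_{r+1}(i)$, and $d^*\le\mathrm{wcol}_{r+1}(G)$. Taking $r=r_+$ or $r=\infty$ finishes the proof. ∎

### A.3 Fundamental Limits of General Structures

#### A.3.1 Overview

For a path $P$ with ends $a$ and $b$, let $J(P)=S_a\cap S_b$. These are the only columns that can correlate its ends. Lemma 5 shows that many disjoint short paths need proportionally many such columns. Lemma 6 builds an order from this property alone.

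#### A.3.2 Key Lemmas

**Lemma 5 (Disjoint Paths Need Many Columns).** *Let the assumptions of Theorem 2 hold. Let $P_1,\dots,P_k$ be vertex-disjoint paths with lengths in $[1,r]$, where $P_i$ has ends $a_i,b_i$. Put $A=\{a_1,\dots,a_k\}$ and $B=\{b_1,\dots,b_k\}$. Then*
$$|S_A\cap S_B|\ge\frac k2\qquad\text{and}\qquad\Big|\bigcup_iJ(P_i)\Big|\ge\frac{\rho^rk}2.$$

*Proof.* Let $\gamma=\rho^r$. Apply Lemma 3, using $\alpha=\gamma^{1/p}\le\rho$ on a path of length $p$. The ends then have covariance
$$\Gamma=\begin{pmatrix}I&\gamma I\\\gamma I&I\end{pmatrix},$$
and $F_{\rm mf}-F_{\rm fr}<\frac k2(r+\sqrt\kappa)$. Since $\mathcal E(S)\le\epsilon_r$, some conforming $C$ has divergence at most $\gamma^2k/256$ from the target. Let $Y$ stack the row blocks $C_A$ and $C_B$. Marginalization does not increase the divergence, so $\mathrm{KL}(YY^\top\|\,\Gamma)\le\gamma^2k/256$.

Let $\sigma_i$ be the singular values of $\Gamma^{-1/2}Y$. Since $\psi(\sigma^2)\ge(\sigma-1)^2$, we get $\sum_i(\sigma_i-1)^2\le\gamma^2k/128$. Replace these singular values by $1$ and multiply by $\Gamma^{1/2}$. This gives a matrix $\bar Y$ with $\bar Y\bar Y^\top=\Gamma$. As $\|\Gamma\|\le2$, the difference $E=Y-\bar Y$ satisfies
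$$\|E\|_F\le\gamma\sqrt k/8.$$

The blocks $\bar Y_A$ and $\bar Y_B$ each have orthonormal rows, and $\bar Y_A\bar Y_B^\top=\gamma I$. Therefore
$$\Xi\triangleq C_AC_B^\top-\gamma I=\bar Y_AE_B^\top+E_A\bar Y_B^\top+E_AE_B^\top.$$
Using $\|XX'^\top\|_*\le\|X\|_F\|X'\|_F$ on each term,
$$\|\Xi\|_*\le\sqrt{2k}\,\|E\|_F+\tfrac12\|E\|_F^2\le\gamma k/5.$$

On the kernel of $C_AC_B^\top$, the matrix $\Xi$ acts as $-\gamma I$. This kernel thus has dimension at most $k/5$. The rank of $C_AC_B^\top$ is at most $|S_A\cap S_B|$, which proves the first claim.

For the second claim, let $J=\bigcup_iJ(P_i)$. Only columns in $J$ contribute to $\mathrm{tr}(C_AC_B^\top)$, and each column of $\bar Y_A$ or $\bar Y_B$ has norm at most $1$. By the Cauchy–Schwarz inequality,
$$\tfrac45\gamma k\le\mathrm{tr}(C_AC_B^\top)\le\|C_{A,J}\|_F\|C_{B,J}\|_F\le\big(\sqrt{|J|}+\|E\|_F\big)^2.$$
Since $\|E\|_F\le\sqrt{\gamma k}/8$, we obtain $|J|\ge(\sqrt{4/5}-1/8)^2\gamma k\ge\gamma k/2$. ∎

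**Lemma 6 (From Columns to an Order).** *Let $S$ have width $s$, and let $\theta>0$. Suppose that $|\bigcup_iJ(P_i)|\ge\theta k$ for every $k$ and all vertex-disjoint paths $P_1,\dots,P_k$ with lengths in $[1,r]$. Then*
$$\mathrm{wcol}_r(G)\le1+4(r+1)s^2/\theta.$$

*Proof.* Let $\tau=\lfloor4(r+1)s/\theta\rfloor+1$, so that $\beta\triangleq(r+1)s/(\theta\tau)<1/4$.

Give every vertex a level, initially $0$, and let $V_l$ be the set of vertices of level at least $l$. Call a column $j$ *$l$-heavy* if $|T_j\cap V_l|\ge\tau$. Call a path $P$ with length in $[1,r]$ *$l$-bad* if it avoids $V_{l+1}$ and every column in $J(P)$ is $l$-heavy. While an $l$-bad path exists for some $l\ge0$, *promote* it: set the levels of all its vertices to $l+1$.

**Termination.** Levels never decrease, so heavy columns remain heavy. Consider any time during the process, and let $n_l$ be the number of paths promoted to level $l$ so far. These paths are disjoint, since each avoided $V_l$ when it was promoted. All their columns $J(P)$ are $(l-1)$-heavy. There are at most $s|V_{l-1}|/\tau$ such columns, because each vertex lies in at most $s$ sets $T_j$. The hypothesis gives
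$$\theta n_l\le s|V_{l-1}|/\tau.$$
For $l\ge1$, every vertex of $V_l$ lies on a path promoted to a level at least $l$. Hence
$$|V_l|\le(r+1)\sum_{l'\ge l}n_{l'}\le\beta\sum_{l'\ge l-1}|V_{l'}|.$$
Let $\Phi=\max_l2^l|V_l|$, which is finite because only finitely many $V_l$ are nonempty. The last display gives $2^l|V_l|\le4\beta\Phi<\Phi$ for all $l\ge1$. The maximum is thus attained at $l=0$, so $\Phi=d$. Consequently no level ever exceeds $\log_2d$. Each promotion raises some level, so the process terminates.

**The Order.** Order the vertices by decreasing final level, breaking ties arbitrarily. For each column $j$, let $l(j)$ be the least $l$ for which $j$ is not $l$-heavy. Put $X_j=T_j\cap V_{l(j)}$, so that $|X_j|\le\tau-1$.

Let $w\in W_r(v)\setminus\{v\}$ have level $l$ and witnessing path $P$. Since $w$ is the smallest vertex of $P$, the path avoids $V_{l+1}$. It is not $l$-bad, so some $j\in S_v\cap S_w$ is not $l$-heavy. Then $l(j)\le l$ and $w\in T_j\cap V_l\subseteq X_j$. We conclude that
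$$W_r(v)\subseteq\{v\}\cup\bigcup_{j\in S_v}X_j.$$
This set has at most $1+s(\tau-1)\le1+4(r+1)s^2/\theta$ elements. ∎

#### A.3.3 Proof of Theorem 2

Part (a) follows from Lemmas 5 and 6 with $\theta=\rho^r/2$.

For part (b), take a path on $n=2^t$ vertices. Let $n_j$ be the number of its vertices in $T_j$, so that $\sum_jn_j\le sn$. For $l\in[t]$, cut the path into $n/2^l$ blocks of $2^l$ consecutive vertices. In block $i$, choose $a_i$ uniformly from the left half and $b_i$ uniformly from the right half, with all choices independent. The subpaths from $a_i$ to $b_i$ satisfy the hypothesis of Lemma 5, so $|S_A\cap S_B|\ge n/2^{l+1}$.

Suppose $T_j$ has $n_j'$ vertices in left halves and $n_j''$ in right halves. By independence and the union bound,
$$\mathbb P(j\in S_A\cap S_B)\le\min\{1,\ n_j'n_j''/4^{l-1}\}\le\min\{1,\ n_j^2/4^l\}.$$
Taking expectations and multiplying by $2^l$ gives
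$$n/2\le\sum_j\min\{2^l,\ n_j^2/2^l\}.$$
For each $j$, splitting at $2^l=n_j$ into two geometric series gives $\sum_l\min\{2^l,n_j^2/2^l\}\le4n_j$. Summing over $l\in[t]$ yields $tn/2\le4sn$. ∎

### A.4 Tightness of the Square

#### A.4.1 Key Lemmas

**Lemma 7 (Reduction to Gaussian Targets).** *Let the base be Gaussian. If $F_S-F_{\rm fr}\le\epsilon(F_{\rm mf}-F_{\rm fr})$ for all Gaussian targets satisfying Assumption 1, then $\mathcal E(S)\le\kappa^2\epsilon$.*

*Proof.* Given $\ell$, let $\lambda^*$ be its full-rank optimum. Put
$$K=\mathbb E\,\nabla^2\ell(m^*+C^*u),\qquad\ell_0(z)=\tfrac12(z-m^*)^\top K(z-m^*).$$
Then $\ell_0$ satisfies Assumption 1 with the same $\mu$. Let $f_0$ be the analogue of $f$ for $\ell_0$. At $\lambda^*$, stationarity gives $\mathbb E\nabla\ell(z)=0$, and Gaussian integration by parts gives $\mathbb E[\nabla\ell(z)u^\top]=KC^*$. So $\nabla f_0(\lambda^*)=\nabla f(\lambda^*)$, and $\lambda^*$ is also optimal for $\ell_0$.

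By Lemma 1, $\mathrm D_f$ and $\mathrm D_{f_0}$ are within a factor $\kappa$ of each other. The term $\mathrm D_h\ge0$ is common to both targets. Every nondegenerate Gaussian $q$ has a Cholesky representation, so the values of $F(q)-F_{\rm fr}$ under $\ell$ and $\ell_0$ are within a factor $\kappa$. Apply this once to the family of $S$ and once to mean-field. ∎

**Lemma 8 (Routing).** *For all large $n$, there are sets $R_1,\dots,R_n\subseteq[n]$ of size at most $6\sqrt{n\log n}$ with the following property. For every matching on $[n]$, one can choose an element of $R_a\cap R_b$ for each edge $ab$ so that the chosen elements are distinct.*

*Proof.* Put each element in each set independently with probability $p=\sqrt{8\log n/n}$. By the Chernoff bound, all sizes are at most $2pn\le6\sqrt{n\log n}$ with probability tending to $1$.

If the property fails, Hall's theorem gives a matching with $l\le n/2$ edges and a set of $l-1$ elements that contains $R_a\cap R_b$ for each of these edges. There are at most $n^{2l}\cdot n^l$ choices of the matching and the set. Each has probability at most $(1-p^2)^{ln/2}\le n^{-4l}$. The failure probability is thus at most $\sum_{l\ge1}n^{-l}$, which tends to $0$. ∎

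#### A.4.2 Proof of Theorem 3

Let $\eta=1/(4\kappa^2)$, and choose $k$ with $(1-1/\kappa)^{k-1}\le\eta$.

**Lower Bounds.** Fix any order. The smallest vertex $w$ on the path that replaces an edge $ab$ lies in $W_{k+1}$ of both hubs. At least one of them, say $a$, differs from $w$. The pair $(a,w)$ determines the path, so
$$\sum_{\text{hubs }a}\big(|W_{k+1}(a)|-1\big)\ge\binom n2.$$
Hence $\mathrm{wcol}_{k+1}(G_{n,k})\ge(n+1)/2$. By Theorem 1, a triangular structure with $\mathcal E(S)\le\epsilon_{k+1}$ has reach at least $k+1$, which gives the bound on $D_\triangle$. Theorem 2(a) gives $D(\epsilon)=\Omega(\sqrt n)$.

**The Structure.** Let $\delta=\epsilon/\kappa^3$. Take $\lceil\delta^{-2}\rceil$ disjoint copies of $[n]$ as columns. For a hub $a$, let $S_a$ consist of all copies of the set $R_a$ from Lemma 8, together with one private column. For an interior vertex of the path $ab$, use $S_a\cup S_b$ together with $k$ columns private to that path. Then
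$$d^*\le12\lceil\delta^{-2}\rceil\sqrt{n\log n}+k+2.$$
By Lemma 7, it suffices to prove $F_S-F_{\rm fr}\le\kappa\delta\,(F_{\rm mf}-F_{\rm fr})$ for Gaussian targets. After translating and scaling, the target is centered and its precision satisfies $I\preceq K\preceq\kappa I$.

Given the hubs, the interiors of different paths are independent Gaussians, each with a mean that is linear in its two hubs. The structure represents these conditional laws exactly. By the chain rule for the divergence, only the hub marginal needs to be approximated.

**The Mean-Field Gap.** For distinct hubs $a,b$, let $x_{ab}=|K_{av}|$, where $v$ is the neighbor of $a$ on the path to $b$. Then $\sum_bx_{ab}^2\le\kappa^2$. Put $X=\sum_{a\ne b}x_{ab}^2$, summed over ordered pairs.

Let $\tilde K$ be $K$ rescaled to unit diagonal. Its trace is $d$, and its eigenvalues $\nu_i$ are at most $\kappa$. Lemma 2 and (1) give
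$$F_{\rm mf}-F_{\rm fr}=\frac12\sum_i\psi(\nu_i)\ge\frac{\|\tilde K-I\|_F^2}{4\kappa}\ge\frac X{2\kappa^3}.\tag{3}$$

**The Hub Marginal.** The hub precision is a Schur complement $K'\succeq I$. For $a\ne b$, we have $|K'_{ab}|=x_{ab}x_{ba}|(H^{-1})_{1k}|$, where $H$ is the tridiagonal block of $K$ on the interior of the path $ab$. In the series $H^{-1}=\kappa^{-1}\sum_{t\ge0}(I-H/\kappa)^t$, the terms with $t<k-1$ have zero $(1,k)$ entry. Thus $|(H^{-1})_{1k}|\le(1-1/\kappa)^{k-1}\le\eta$.

Rescale the hubs so that their precision becomes $I-A$, where $A$ has zero diagonal. This affects neither conformity nor divergences. Since $K'_{aa}\ge1$, we have $|A_{ab}|\le\eta x_{ab}x_{ba}$. For any vector $v\ge0$, the arithmetic–geometric mean inequality gives $v^\top|A|v\le\eta\sum_{a\ne b}x_{ab}^2v_a^2$. Therefore
$$\big\||A|\big\|\le\tfrac14,\qquad\mathbf 1^\top|A|\mathbf 1\le\eta X.$$
By the Cauchy–Schwarz inequality,
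$$\big\||A|\mathbf 1\big\|_2^2\le\eta^2\sum_a\Big(\sum_bx_{ab}^2\Big)\Big(\sum_bx_{ba}^2\Big)\le\frac{\eta X}4.$$
The hub covariance is $I+B$ with $B=\sum_{t\ge1}A^t$. Since $|B|\le\sum_{t\ge1}|A|^t$ entrywise,
$$\big\||B|\big\|\le\frac13,\qquad\mathbf 1^\top|B|\mathbf 1\le\eta X+\frac43\cdot\frac{\eta X}4=\frac X{3\kappa^2}.$$

**Thresholding.** Obtain $B'$ from $B$ by zeroing the off-diagonal entries of magnitude below $\delta$. Then $\big\||B'|\big\|\le1/3$ and $\|B-B'\|_F^2\le\delta X/(3\kappa^2)$. Both $I+B$ and $I+B'$ have spectrum in $[2/3,4/3]$, so their relative eigenvalues lie in $[1/2,2]$. By (1) and (3),
$$\mathrm{KL}(I+B'\,\|\,I+B)\le\frac98\|B-B'\|_F^2\le\frac{3\delta X}{8\kappa^2}\le\kappa\delta\,(F_{\rm mf}-F_{\rm fr}).$$

**Representation.** It remains to factor $I+B'$ within the structure. The vector $v=(I-|B'|)^{-1}\mathbf 1$ is positive and satisfies $|B'|v\le v$. For $a<b$ with $B'_{ab}\ne0$, define
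$$y_{ab}=|B'_{ab}|^{1/2}\left(\sqrt{v_b/v_a}\;e_a+\mathrm{sign}(B'_{ab})\sqrt{v_a/v_b}\;e_b\right),$$
where $e_a,e_b$ are standard basis vectors. The matrix $I+B'-\sum y_{ab}y_{ab}^\top$ is diagonal, and its $a$th entry is at least $1-(|B'|v)_a/v_a\ge0$. The private hub columns represent it.

Each row of $B'$ has Euclidean norm at most $1/3$, and hence at most $1/(9\delta^2)$ off-diagonal nonzeros. Greedy edge coloring splits the pairs $ab$ with $B'_{ab}\neq0$ into at most $\lceil\delta^{-2}\rceil$ matchings. Apply Lemma 8 to each matching in its own copy of $[n]$. This places the vectors $y_{ab}$ in distinct columns, each lying in $S_a\cap S_b$. The resulting hub rows conform to $S$ and have Gram matrix $I+B'$. ∎

### A.5 Consequences

#### A.5.1 Proof of Corollary 2

All "if" directions follow from Corollary 1 and $D\le D_\triangle$. For $D_\triangle$, the converses also follow from Corollary 1, since $r_-\to\infty$ as $\epsilon\to0$.

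For $D$, Theorem 2(a) gives
$$\mathrm{wcol}_r(G)\le1+8(r+1)\rho^{-r}D(\epsilon_r)^2$$
for every $r\geq1$. This proves the converses in statements 2 and 3.

For statement 1, a lossless structure satisfies the hypothesis of Theorem 2 for every $r$. By part (b), every path in $G$ then has fewer than $2^{8D(0)+1}$ vertices. In a depth-first search order, $W_\infty(i)$ consists of $i$ and its ancestors in the search forest, and these lie on one path. The treedepth is therefore bounded. ∎

#### A.5.2 Proof of Corollary 3

Put $\zeta=\sqrt\kappa\log(1/\epsilon)$. For $\kappa\ge2$, we have $2/\sqrt\kappa\le\log(1/\rho)\le3/\sqrt\kappa$.

**Upper Bound.** Since $4\kappa/\epsilon\le\epsilon^{-4}$, Remark 2 gives $r_+\le\lceil\zeta\rceil$. A path satisfies $\mathrm{wcol}_r\le\lceil\log_2r\rceil+2$ and $\mathrm{wcol}_r\le\mathrm{td}=\lceil\log_2(d+1)\rceil$ (Joret & Micek, 2022, Theorem 1 and §2). Corollary 1 then gives $D(\epsilon)\le D_\triangle(\epsilon)=O(1+\log\xi)$.

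**Lower Bounds.** If $\epsilon>2^{-28}$ or $\zeta<28$, then $\zeta$ is bounded by a universal constant and there is nothing to prove. Otherwise, let $r=\lfloor\zeta/28\rfloor\ge1$ and $x=r/\sqrt\kappa$. Then
$$\epsilon_r\ge\frac{e^{-6x}}{128\sqrt\kappa\,(1+x)}\ge\frac1{128}\cdot\frac1{\sqrt\kappa}\cdot e^{-7x}\ge\epsilon^{1/4}\cdot\epsilon^{1/2}\cdot\epsilon^{1/4}=\epsilon.$$
Theorem 2(b) gives $D(\epsilon)\ge\frac18\lfloor\log_2\min\{d,r+1\}\rfloor=\Omega(1+\log\xi)$.

Finally, by Theorem 1, a triangular structure with $\mathcal E(S)\le\epsilon\le\epsilon_r$ has reach at least $r$. In the time order, the last vertex has $|W_r(d)|=\min\{d,r+1\}$, so $d^*=\Omega(\xi)$. ∎
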